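# Efficient Reward-Free RL is Harder Than Reward-Aware RL in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning (RL), an agent explores with no reward signal and must afterwards supply a near-optimal policy for every reward function. In tabular MDPs this takes more samples than learning for one reward, by a factor of the number of states. Wagenmaker et al. (2022) showed that the factor disappears in $d$-dimensional linear MDPs, where both problems need $\widetilde\Theta(d^2/\epsilon^2)$ episodes up to horizon factors. On large action sets, however, their algorithm takes exponential time. We show that the factor returns in full once computation is counted. Suppose the learner can maximize linear functions over the actions. With $Q$ such maximizations, the number of episodes necessary and sufficient to serve $N$ reward functions is
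$$\widetilde\Theta\left(\frac{d^2}{\epsilon^2}\Big(1+\frac{\min\{d,\log N\}}{\log Q}\Big)\right)$$
up to horizon factors, for small $\epsilon$ and every $Q$ above a fixed polynomial. In particular, efficient reward-free RL has sample complexity $\widetilde\Theta(d^3/\epsilon^2)$, and the rate $d^2/\epsilon^2$ requires $2^{\widetilde\Omega(d)}$ calls. These bounds are unconditional. A polynomial gap also holds without oracles: on explicitly given feature maps, no polynomial-time explorer attains $d^{5/2-\gamma}/\epsilon^2$, for any $\gamma>0$, unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

Experience is expensive in reinforcement learning, and objectives change. It is therefore attractive to explore an environment once and reuse the data for whatever reward comes later. The *reward-free* setting formalizes this goal. The learner explores without rewards and must then be able to plan near-optimally for all rewards simultaneously. The basic question is how much more this costs than *reward-aware* RL, in which a single reward is available from the start.

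For tabular MDPs the answer is a factor of $|\mathcal S|$ (Jin et al., 2020a). For linear MDPs, Wagenmaker et al. (2022) found that there is no such factor. They gave a reward-free algorithm using $\widetilde{\mathcal O}(d^2H^5/\epsilon^2)$ episodes, and a reward-aware lower bound of $\Omega(d^2H^2/\epsilon^2)$.

These two bounds meet at a large computational price. The lower bound uses a continuum of actions, whereas the algorithm enumerates the actions, which takes time $2^{\mathcal O(d)}$ on such instances. The authors remark that this cost appears hard to avoid. Yet large action sets such as polytopes, matchings and paths are usually tractable in a natural sense: a linear function can be maximized over them quickly. This leads to the question we study. *Is reward-free RL still no harder than reward-aware RL for a learner that must be efficient?*

We show that it is harder: ***efficient reward-free RL costs a factor of $d$ more than efficient reward-aware RL***. We also determine the whole tradeoff between episodes, computation and the number of rewards. The table gives the coefficient of $1/\epsilon^2$, up to logarithmic and horizon factors. The first row is due to Wagenmaker et al. (2022), and every entry is tight.

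| Linear maximizations allowed | One reward, or polynomially many | All rewards |
|---|---|---|
| unlimited | $d^2$ | $d^2$ |
| $2^{d^\gamma}$, $0<\gamma<1$ | $d^2$ | $d^{3-\gamma}$ |
| polynomially many | $d^2$ | $d^3$ |

The lower bounds restrict only the exploration phase. The data gathered by an efficient explorer lack the necessary information, so no amount of computation at planning time helps.

The cause is geometric. For one reward, the estimation error is governed by the *Gaussian width* of the feature set, which linear maximization can measure. For all rewards at once, it is governed by the *radius* of the feature set, which linear maximization cannot measure.

## 2 Related Work

Our results touch three lines of research.

**Reward-Free Exploration.** The setting is due to Jin et al. (2020a). For linear MDPs, Wang et al. (2020) obtained $\widetilde{\mathcal O}(d^3H^6/\epsilon^2)$ episodes. Zanette et al. (2020) obtained $\widetilde{\mathcal O}(d^3H^5/\epsilon^2)$ by Gaussian randomization, under an explorability assumption. Wagenmaker et al. (2022) reduced $d^3$ to $d^2$, and Hu et al. (2023) reduced $H^5$ to $H^4$. Both $d^2$ algorithms maximize an elliptical bonus over the actions. Our lower bound shows that the step from $d^3$ to $d^2$ cannot be made with polynomially many linear maximizations. Exploration for a bounded number of rewards has been studied in tabular MDPs (Zhang et al., 2020; Li et al., 2024; Ridel and Cohen, 2026).

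**Linear Function Approximation with Many Actions.** The minimax reward-aware algorithm of He et al. (2023) also maximizes an elliptical bonus. Randomized methods need only linear maximization, but their standard analyses lose a factor of $d$ in sample complexity (Agrawal and Goyal, 2013; Ishfaq et al., 2021). The same oracle is used beyond linear MDPs (Mhammedi et al., 2026). In linear bandits, Katz-Samuels et al. (2020) split the estimation error into a Gaussian width term and a radius term, and showed that the first suits a linear maximization oracle; see also Maiti et al. (2026). Our upper bound builds on that decomposition.

**Computational Lower Bounds.** It is known that optimistic actions and optimal designs can be hard to compute (Dani et al., 2008; Bubeck et al., 2012). Such results rule out particular algorithms, whereas ours apply to all explorers. Our oracle construction adapts the hidden spike with which Brieden et al. (1998) showed that diameters of convex bodies are hard to approximate. Kane et al. (2022) proved NP-hardness for RL with linear optimal value functions, a much larger class than linear MDPs. Blanc et al. (2025) based time–sample tradeoffs in PAC learning on NP-hardness by encoding witnesses with error-correcting codes. List decoding of NP witnesses goes back to Kumar and Sivakumar (1999). We know of no earlier result showing that limited computation separates reward-free from reward-aware RL in linear MDPs.

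## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathcal B^n$ for the Euclidean unit ball, $\|x\|_A=\sqrt{x^\top Ax}$, and $[x]_0^u$ for $x$ clipped to $[0,u]$. Logarithms are natural. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $d,H,1/\epsilon,1/\delta$ only. For $N\in\mathbb N\cup\{\infty\}$, let
$$d_N:=\min\{d,\log N\}.$$

### 3.1 Linear Markov Decision Processes

An episode starts in a fixed state $s_1$ and lasts $H$ steps. At step $h$ the agent plays $a_h$ and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. We write $P_hf(s,a)$ for the mean of $f$ under $P_h(\cdot|s,a)$. For a reward $r=(r_h)_{h\le H}$, $V_h^\pi$ and $V_h^\star$ are the value functions of a policy $\pi$ and of an optimal policy. A possibly randomized policy is *$\epsilon$-optimal* if $V_1^\star(s_1)-V_1^\pi(s_1)\le\epsilon$.

**Definition 3.1 (Linear MDP; Jin et al., 2020b).** An MDP is linear with features $\phi:\mathcal S\times\mathcal A\to\mathcal B^d$ if $P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for unknown vectors of signed measures satisfying $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$. A *reward function* has the form $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1]$ with $\|\theta_h\|_2\le\sqrt d$.

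For $f:\mathcal S\to[0,1]$ we thus have $P_hf=\langle\phi,w_h(f)\rangle$, where $w_h(f):=\int f\,d\mu_h$ has norm at most $\sqrt d$. We assume that each set $\{\phi(s,a):a\in\mathcal A\}$ is compact and that all maps are measurable.

### 3.2 Reward-Free RL with Bounded Computation

**Definition 3.2 (Oracles).** $\mathrm{Eval}(s,a)$ returns $\phi(s,a)$. $\mathrm{Max}(s,w)$ returns an action maximizing $\langle\phi(s,a),w\rangle$, together with its feature vector. Ties are broken by a fixed rule.

The learner accesses $\phi$ through these oracles. It plays only actions whose features it has obtained, which any learner can arrange with one extra call per step. Running times of our algorithms count oracle calls, Gaussian draws and arithmetic operations.

**Definition 3.3 (Correctness).** An algorithm consists of an *explorer*, which runs episodes without seeing rewards, and a *planner*, which maps the explorer's record and a reward function to a policy. It is *$(\epsilon,\delta,N)$-correct* if the following holds for every linear MDP and every fixed set $\mathcal R$ of at most $N$ reward functions. With probability at least $1-\delta$, the planner's policy is $\epsilon$-optimal for every $r\in\mathcal R$.

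The case $N=\infty$, in which $\mathcal R$ may contain all reward functions, is reward-free RL as defined by Wagenmaker et al. (2022). This guarantee allows the reward to be chosen after seeing the data.

## 4 Main Results

We give the algorithm first and then the lower bounds.

### 4.1 Upper Bounds with a Linear Maximization Oracle

The algorithm has a parameter $M$, with $1\le\log M\le d$, that sets how much it computes. With $c_0$ a large absolute constant, let
$$\iota=c_0\log\frac{2dH}{\epsilon\delta},\qquad J=\lceil11M\iota\rceil,\qquad \alpha=5\sqrt{\iota\Big(1+\frac{d_N}{\log M}\Big)},\qquad D=4d\min\{d,J\}\iota,$$
$$\eta=\frac1{512H(d\iota)^{3/2}},\qquad T=\left\lceil\Big(\frac{256H^2\alpha d\iota}{\epsilon}\Big)^2+\frac{28HD}{\eta^2\epsilon}\right\rceil.$$

**Gaussian Probes.** Each state defines a seminorm $\|w\|_s:=\max_a|\langle\phi(s,a),w\rangle|$, which two calls to Max evaluate. In round $t$ we draw fresh vectors $g_{t,1},\dots,g_{t,J}\sim\mathcal N(0,I_d)$. For $\Lambda\succ0$, the *probe* is
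$$b_t(s;\Lambda):=\max_{j\le J}\|\Lambda^{-1/2}g_{t,j}\|_s,$$
and $a_t(s;\Lambda)$ denotes an action attaining it.

> **Algorithm 1 (Explore).** Set $\Lambda_{1,h}=I/d$ and $\Gamma_{1,h}=I$ for all $h$. For $t=1,\dots,T$:
>
> 1. Draw $g_{t,1},\dots,g_{t,J}$ and set $W_{t,H+1}=0$.
> 2. For $h=H,\dots,1$, define
> $$\widetilde w_{t,h}=\Gamma_{t,h}^{-1}\sum_{i<t}\omega_{i,h}\psi_{i,h}W_{t,h+1}(y_{i,h}),\qquad \beta_{t,h}=2\eta\sum_{i<t}W_{t,h+1}(y_{i,h})+\frac{4D}\eta,$$
> $$W_{t,h}(s)=\Big[\alpha b_t(s;\Lambda_{t,h})+\beta_{t,h}b_t(s;\Gamma_{t,h})+\max_a\langle\phi(s,a),\widetilde w_{t,h}\rangle\Big]_0^1,$$
> and $\pi_{t,h}(s)=\mathrm{Max}(s,\widetilde w_{t,h})$.
> 3. For each $h$, run a *data episode*. Follow $\pi_t$ to a state $s_{t,h}$ at step $h$, play $a_{t,h}=a_t(s_{t,h};\Lambda_{t,h})$, and store the next state $s'_{t,h}$ for the planner. With $\phi_{t,h}=\phi(s_{t,h},a_{t,h})$, set $\Lambda_{t+1,h}=\Lambda_{t,h}+\phi_{t,h}\phi_{t,h}^\top$.
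> 4. For each $h$, run a *navigation episode*. Follow $\pi_t$ to a state $s$ at step $h$ and play $a_t(s;\Gamma_{t,h})$. Let $\psi_{t,h}$ be the feature played and $y_{t,h}$ the next state. Set
> $$\omega_{t,h}=\min\big\{T,\,1/\|\psi_{t,h}\|_{\Gamma_{t,h}^{-1}}\big\},\qquad\Gamma_{t+1,h}=\Gamma_{t,h}+\omega_{t,h}\psi_{t,h}\psi_{t,h}^\top.$$

The remainder of each episode is played arbitrarily and discarded. The planner is least-squares value iteration with no bonus.

> **Algorithm 2 (Plan).** Given $r$, set $\Lambda_h=\Lambda_{T+1,h}$ and $\widehat V_{H+1}=0$. For $h=H,\dots,1$, let
> $$\widehat w_h=\Lambda_h^{-1}\sum_{t\le T}\phi_{t,h}\big(r_h(s_{t,h},a_{t,h})+\widehat V_{h+1}(s'_{t,h})\big),\qquad\widehat V_h(s)=\big[\max_a\langle\phi(s,a),\widehat w_h\rangle\big]_0^H.$$
> Return the policy $\widehat\pi_h(s)=\mathrm{Max}(s,\widehat w_h)$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $N\in\mathbb N\cup\{\infty\}$ and $1\le\log M\le d$. Algorithms 1 and 2 are $(\epsilon,\delta,N)$-correct and use*
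$$\widetilde{\mathcal O}\left(\frac{d^2H^5}{\epsilon^2}\Big(1+\frac{d_N}{\log M}\Big)+\frac{d^4H^4\min\{d,M\}}{\epsilon}\right)$$
*episodes. The explorer runs in time $M\cdot\mathrm{poly}(d,H,1/\epsilon,\log\frac1\delta)$, and the planner in time $\mathrm{poly}(d,H,1/\epsilon,\log\frac1\delta)$ per reward.*

With $M=e$ the algorithm runs in polynomial time. Its leading term is then $d^2H^5/\epsilon^2$ for polynomially many rewards, and $d^3H^5/\epsilon^2$ for all rewards. With $M=e^d$ we recover the leading term of Wagenmaker et al. (2022).

**Remark 4.1 (Reward-Aware RL).** The planner reads $r$ only at pairs visited during exploration. The case $N=1$ therefore solves reward-aware RL, even if rewards are observed only along trajectories.

### 4.2 Lower Bounds on Efficient Reward-Free RL

Our main result is that the factor $d_N/\log M$ is necessary.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $d\ge300$, $H\ge2$, $3\le N\le\infty$, $d\le Q\le e^{d/48}$ and $\epsilon\le c/\sqrt{\log Q}$. Suppose an $(\epsilon,\frac1{10},N)$-correct algorithm explores with at most $K$ episodes and $Q$ oracle calls. Then*
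$$K\ge c\cdot\frac{d^2H^2}{\epsilon^2}\cdot\frac{d_N}{\log Q}.$$
*This holds even if the planner has unlimited computation and knows the entire feature map.*

For fixed $H$ and inverse-polynomial $\epsilon\le c/\sqrt d$, reward-free RL with $d^{3-\gamma}/\epsilon^2$ episodes therefore needs $2^{\Omega(d^\gamma)}$ calls. With $\widetilde{\mathcal O}(d^2/\epsilon^2)$ episodes it needs $2^{\widetilde\Omega(d)}$ calls. So the exponential cost noted by Wagenmaker et al. (2022) is inherent in their reward-free guarantee.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $d\ge C$, $H\ge2$, $\epsilon\le d^{-3}$, $Q\ge(dH/\epsilon)^C$ and $1\le N\le\infty$. The least number of episodes $K^\star$ of an $(\epsilon,\frac1{20},N)$-correct algorithm that explores with at most $Q$ calls satisfies*
$$c\,\frac{d^2H^2}{\epsilon^2}\Big(1+\frac{d_N}{\log Q}\Big)\le K^\star\le\widetilde{\mathcal O}\left(\frac{d^2H^5}{\epsilon^2}\Big(1+\frac{d_N}{\log Q}\Big)\right).$$

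Linear MDPs are usually said to have a *known* feature map, so one may ask whether the gap is an artifact of hiding $\phi$ behind oracles. It is not.

**Theorem 3.** *Fix $\gamma\in(0,\frac12)$. To each Boolean formula $F$ one can associate a rational feature map $\phi_F$ of dimension $d=\mathrm{poly}(|F|)$, on $\mathcal O(d)$ states and $2^{\mathcal O(d)}$ actions, such that:*

1. *Eval and Max are computable from $F$ in deterministic polynomial time.*
2. *Let $\epsilon=d^{-3}$. Suppose a randomized polynomial-time explorer, given $F$, uses at most $d^{5/2-\gamma}/\epsilon^2$ episodes. Suppose that, with some planner of unlimited power, it is $(\epsilon,\frac1{10},\infty)$-correct on all linear MDPs with features $\phi_F$ and $H=2$, for every $F$. Then $\mathsf{NP}=\mathsf{RP}$.*

On these same instances, Theorem 1 attains $\widetilde{\mathcal O}(d^2/\epsilon^2)$ episodes for reward-aware RL in polynomial time, and for reward-free RL in exponential time.

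**Remark 4.2 (What Is Tight).** Corollary 1 is tight in $d$, $\epsilon$, $N$ and $Q$, up to logarithmic factors. It leaves the same gap between $H^2$ and $H^5$ as Wagenmaker et al. (2022). The exponent $5/2$ in Theorem 3 does not match the upper bound of $3$.

## 5 Efficient Exploration and Its Limits

For a state $s$ and a matrix $\Lambda\succ0$, define the *width* and the *radius*
$$\mathsf w(s;\Lambda):=\mathbb E_{g\sim\mathcal N(0,I)}\|\Lambda^{-1/2}g\|_s,\qquad\rho(s;\Lambda):=\max_a\|\phi(s,a)\|_{\Lambda^{-1}}.$$
Both are nonincreasing in $\Lambda$. For the width, this is because adding an independent centered Gaussian can only increase the mean of a convex function. Together they control the error of least squares.

**Lemma 5.1.** *Fix $s$, vectors $\phi_1,\dots,\phi_T$, and a positive definite $\Lambda\succeq\sum_t\phi_t\phi_t^\top$. Let $X_t\in[0,1]$ be independent, and let $\xi=\Lambda^{-1}\sum_t\phi_t(X_t-\mathbb EX_t)$. For $x>0$, with probability at least $1-e^{-x^2/2}$,*
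$$\|\xi\|_s\le\sqrt{\pi/2}\,\mathsf w(s;\Lambda)+x\,\rho(s;\Lambda).$$

**Lemma 5.2.** *Fix $s$ and $\Lambda$. With probability at least $1-2e^{-\iota}$,*
$$b_t(s;\Lambda)\ge\max\big\{\tfrac12\mathsf w(s;\Lambda),\ \sqrt{\log M}\,\rho(s;\Lambda)\big\}.\tag{5.1}$$

### 5.1 Deriving Theorem 1 from the Probes

Up to logarithms, a union bound over rewards makes the error $\mathsf w+\sqrt{d_N}\,\rho$. The probe detects $\mathsf w+\sqrt{\log M}\,\rho$. The error is therefore at most $\alpha$ times the probe. Playing the probe action drives the probe down to about $d/\sqrt T$, so $T\approx\alpha^2d^2/\epsilon^2$ rounds suffice, ignoring $H$. Three further points need attention in an MDP.

- **Independence.** Lemma 5.1 needs independent noise, so the explorer never looks at the states $s'_{t,h}$. As in Wagenmaker et al. (2022), each step $h$ has its own episodes.
- **Infinitely many states.** Both lemmas concern one state. A measure of mass $2d$ dominates all state distributions at a given step (Lemma A.3), so every policy rarely meets a state where they fail.
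- **Navigation.** The explorer must reach states with large probes at a cost of lower order in $\epsilon$. Wagenmaker et al. (2022) observed that this calls for first-order guarantees. We obtain them from the inverse-uncertainty weights $\omega_{t,h}$, which He et al. (2022) used for corruption robustness. The recursion defining $W$ is in the style of Ménard et al. (2021).

Appendices B and C give the proof.

### 5.2 Hiding Long Directions

Add spikes of length $L$ to the unit ball in $\mathbb R^n$, along a random orthonormal basis. If $L^2\approx n/\log Q$, then $Q$ oracle calls are unlikely to find any spike, and the explorer stays in the ball. The squared component of its actions along a typical spike is then at most $1/n$, whereas the spike itself has squared length $L^2$. Learning one bit about the effect of that spike, at scale $\epsilon$, takes $nL^2/\epsilon^2$ episodes.

We give the spike $m\approx d_N$ such bits, and show that a planner which is correct for $3^m$ suitable rewards must know most of them. This costs $mnL^2/\epsilon^2$ episodes (Appendix D).

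For Theorem 3, the spikes encode satisfying assignments as Reed–Solomon codewords. List decoding implements Max, while playing a spike solves the formula (Appendix E).

## 6 Conclusion

In linear MDPs with many actions, the equality of reward-free and reward-aware sample complexity depends on exponential computation. With polynomial computation the two differ by a factor of $d$, much as they differ by $|\mathcal S|$ in tabular MDPs.

Three questions remain. The first is the optimal dependence on $H$, together with the optimal lower-order term. The second is whether the exponent in Theorem 3 can be raised to $3$. Our argument would need a code that can be list decoded efficiently from correlation $n^{-1/2+o(1)}$, where ours needs about $n^{-1/4}$. The third is whether the gap appears for familiar combinatorial action sets.

## A Technical Results

**Lemma A.1 (Standard Facts).**

(a) A ball of radius $R$ in a $k$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^k$.

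(b) (Abbasi-Yadkori et al., 2011, Lemma 11.) If $x_t\in\mathbb R^d$, $\|x_t\|_2\le R$ and $A_t=\lambda I+\sum_{i<t}x_ix_i^\top$, then $\sum_{t\le T}\min\{1,\|x_t\|_{A_t^{-1}}^2\}\le2d\log(1+\frac{R^2T}{d\lambda})$.

(c) (Boucheron et al., 2013, Theorem 6.10.) A convex $\rho$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\rho x$ with probability at most $e^{-x^2/2}$.

(d) (Boucheron et al., 2013, Theorems 3.20 and 5.6.) A $\rho$-Lipschitz function of a standard Gaussian vector has variance at most $\rho^2$ and obeys the tail bound in (c).

(e) (Ball, 1997, Lemma 2.2.) If $v$ is a uniform unit vector in $\mathbb R^n$, then $\mathbb P[|\langle v,w\rangle|>x\|w\|_2]\le2e^{-nx^2/2}$.

**Lemma A.2.** *Let $(\mathcal H_t)$ be a filtration, $\mathbb E_t=\mathbb E[\cdot|\mathcal H_t]$, and $x>0$. All sums run over $t<\tau$ for a fixed $\tau$.*

*(a) Let $X_t\in[0,1]$ be $\mathcal H_{t+1}$-measurable. Each of the bounds $\sum\mathbb E_tX_t\le2\sum X_t+2x$ and $\sum X_t\le2\sum\mathbb E_tX_t+x$ holds with probability at least $1-e^{-x}$.*

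*(b) Let $0\prec\Gamma_1\preceq\Gamma_2\preceq\cdots$, with $\Gamma_t$ being $\mathcal H_t$-measurable. Let $\Delta_t$ be $\mathcal H_{t+1}$-measurable vectors with $\mathbb E_t\Delta_t=0$ and $\|\Delta_t\|_{\Gamma_t^{-1}}\le1$. For $\eta\in(0,1]$, with probability at least $1-2e^{-x}$,*
$$\Big\|\sum\Delta_t\Big\|_{\Gamma_\tau^{-1}}\le\eta\sum\mathbb E_t\|\Delta_t\|_{\Gamma_t^{-1}}^2+\frac x\eta.$$

*Proof.* (a) By convexity, $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$ and $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$. Apply Markov's inequality to the resulting supermartingales.

(b) We follow Pinelis (1994). For a Euclidean norm, the function $G(z)=\cosh(\eta\|z\|)$ has Hessian eigenvalues $\eta^2G(z)$ and $\eta\sinh(\eta\|z\|)/\|z\|\le\eta^2G(z)$. Also $G(z+u\Delta)\le e^uG(z)$ when $\|\Delta\|\le1$ and $u\ge0$. For centered $\Delta$, Taylor's formula gives
$$\mathbb EG(z+\Delta)\le G(z)\Big(1+\eta^2\mathbb E\|\Delta\|^2\int_0^1(1-u)e^u\,du\Big)\le G(z)\,e^{\eta^2\mathbb E\|\Delta\|^2}.$$
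Apply this at time $t$ with the norm $\|\cdot\|_{\Gamma_t^{-1}}$, which dominates $\|\cdot\|_{\Gamma_{t+1}^{-1}}$. It follows that
$$\cosh\Big(\eta\Big\|\sum_{i<t}\Delta_i\Big\|_{\Gamma_t^{-1}}\Big)\exp\Big(-\eta^2\sum_{i<t}\mathbb E_i\|\Delta_i\|^2_{\Gamma_i^{-1}}\Big)$$
is a supermartingale starting at $1$. Markov's inequality and $\cosh u\ge e^u/2$ finish the proof. ∎

The next lemma is a form of coverability (Xie et al., 2023), obtained from a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma A.3.** *There are measures $\nu_1,\dots,\nu_H$ on $\mathcal S$, each of mass at most $2d$, such that $\nu_1=\delta_{s_1}$ and $P_{h-1}(\cdot|s,a)\le\nu_h$ for all $s,a$ and $h\ge2$.*

*Proof.* Let $k\le d$ be the dimension of the span of all features. Choose pairs $(s^i,a^i)_{i\le k}$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Take $\nu_h=2\sum_iP_{h-1}(\cdot|s^i,a^i)$. ∎

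*Proof of Lemma 5.1.* For $z\in\mathbb R^T$, Cauchy–Schwarz and $\sum_t\phi_t\phi_t^\top\preceq\Lambda$ give
$$\Big\|\Lambda^{-1}\sum_tz_t\phi_t\Big\|_s\le\rho(s;\Lambda)\|z\|_2.\tag{A.1}$$
So $\|\xi\|_s$ is a convex $\rho(s;\Lambda)$-Lipschitz function of $(X_t)$. By Lemma A.1(c), it suffices to bound its mean.

Let $X_t'$ be independent copies, $\varepsilon_t$ random signs, and $\zeta_t$ standard normals. Symmetrization, the contraction principle and Jensen's inequality give, in turn,
$$\mathbb E\|\xi\|_s\le\mathbb E\Big\|\Lambda^{-1}\sum_t\varepsilon_t(X_t-X_t')\phi_t\Big\|_s\le\mathbb E\Big\|\Lambda^{-1}\sum_t\varepsilon_t\phi_t\Big\|_s\le\sqrt{\tfrac\pi2}\,\mathbb E\Big\|\Lambda^{-1}\sum_t\zeta_t\phi_t\Big\|_s.$$
The last Gaussian vector has covariance at most $\Lambda^{-1}$, so its expected seminorm is at most $\mathsf w(s;\Lambda)$. ∎

*Proof of Lemma 5.2.* Let $X=\|\Lambda^{-1/2}g\|_s$. It is $\rho$-Lipschitz in $g$, so $\operatorname{Var}X\le\rho^2$. The action attaining $\rho$ shows that $X\ge\rho|\zeta|$ for a standard normal $\zeta$. Hence $\rho^2\le\frac\pi2\mathsf w^2$, and the Paley–Zygmund inequality gives
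$$\mathbb P[X\ge\mathsf w/2]\ge\frac1{4(1+\pi/2)}\ge\frac1{11}.$$
Integrating the normal density with $(x+u)^2/2\le x^2+u^2$ gives $\mathbb P[|\zeta|\ge x]\ge e^{-x^2}/\sqrt2$. Thus $\mathbb P[X\ge\rho\sqrt{\log M}]\ge1/(\sqrt2M)$. Among $J\ge11M\iota$ independent draws, each of the two events is missed with probability at most $e^{-\iota}$. ∎

## B Analysis of the Explorer

The number $T$ is bounded by a fixed polynomial in $d,H,1/\epsilon,\iota$, uniformly in $M$ and $N$. We may therefore choose $c_0$ so that
$$\iota\ge10\log(100THd/\delta).\tag{B.1}$$
Let $\mathcal H_t$ be generated by the rounds before $t$ and the Gaussian vectors of round $t$.

### B.1 Concentration

Let $B_{t,h}$ be the set of states at which (5.1) fails for $\Lambda_{t,h}$ or for $\Gamma_{t,h}$.

**Lemma B.1.** *With probability at least $1-\delta/4$, we have $\sum_{t,h}\nu_h(B_{t,h})\le1/T$, and $\|g_{t,j}\|_2\le4\sqrt{d\iota}$ for all $t,j$. On this event, for all $t,s,\Lambda$,*
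$$b_t(s;\Lambda)\le4\sqrt{d\iota}\,\|\phi(s,a_t(s;\Lambda))\|_{\Lambda^{-1}}.\tag{B.2}$$

*Proof.* The Gaussians of round $t$ are independent of $\Lambda_{t,h}$ and $\Gamma_{t,h}$. Lemma 5.2 and Fubini's theorem give $\mathbb E\nu_h(B_{t,h})\le8de^{-\iota}$. So the first claim fails with probability at most $8dHT^2e^{-\iota}$. By Lemma A.1(d) and $M\le e^d$, the second fails with probability at most $TJe^{-9d\iota/2}\le e^{-\iota}$. Now use (B.1). Inequality (B.2) is Cauchy–Schwarz. ∎

**Lemma B.2.** *Outside an event of probability $\delta/4$, whenever the event of Lemma B.1 holds we have, for all $t,h$,*
$$\|\widetilde w_{t,h}-w_h(W_{t,h+1})\|_{\Gamma_{t,h}}\le\beta_{t,h},\tag{B.3}$$
$$\sum_{i<t}W_{t,h+1}(y_{i,h})\le2T\sup_\pi\mathbb E_\pi W_{t,h+1}(s_{h+1})+2D.\tag{B.4}$$

*Proof.* Fix $t,h$ and drop the index $h$ from the data. For $f:\mathcal S\to[0,1]$, put
$$S(f)=\sum_{i<t}f(y_i),\qquad\bar v(f)=\sup_\pi\mathbb E_\pi f(s_{h+1}),\qquad Z(f)=\sum_{i<t}\omega_i\psi_i\big(f(y_i)-\langle\psi_i,w_h(f)\rangle\big).$$

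**A fixed function.** The $i$th term $\Delta_i$ of $Z(f)$ is conditionally centered. Since $\omega_i\|\psi_i\|_{\Gamma_i^{-1}}\le1$, we have $\|\Delta_i\|_{\Gamma_i^{-1}}\le1$. The variance of a $[0,1]$-valued variable is at most its mean, so $\mathbb E_i\|\Delta_i\|^2_{\Gamma_i^{-1}}\le\mathbb E_if(y_i)$. Moreover $\mathbb E_if(y_i)\le\bar v(f)$, because the episode follows a policy determined by $\mathcal H_i$. Lemma A.2 with $x=D$ now shows that, with probability at least $1-4e^{-D}$,
$$\|Z(f)\|_{\Gamma_t^{-1}}\le2\eta S(f)+3D/\eta,\qquad S(f)\le2T\bar v(f)+D.\tag{B.5}$$

**A net.** Condition on the Gaussians of round $t$, which are independent of earlier rounds. For matrices $A,A'$ and a vector $w$, consider the function
$$f(s)=\Big[\max_j\|Ag_{t,j}\|_s+\max_j\|A'g_{t,j}\|_s+\max_a\langle\phi(s,a),w\rangle\Big]_0^1.$$
The tuple $((Ag_{t,j})_j,(A'g_{t,j})_j,w)$ lies in a linear space of dimension $k\le3d\min\{d,J\}$. Norm a tuple by its longest vector. The map from tuples to functions is then 3-Lipschitz into the supremum norm.

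Hence the functions with tuples of norm at most $T^2$ have a $1/T$-net of size $(1+6T^3)^k\le e^{3D/4}$. The bounds (B.5) hold on this net except with probability $4e^{-D/4}\le4e^{-\iota}$. A union bound over $t,h$ costs at most $\delta/4$.

**Conclusion.** On the event of Lemma B.1, $f=W_{t,h+1}$ has a tuple of norm at most $T^2$. Indeed, every $\beta$ is at most $3T$, so the three kinds of vectors have lengths at most $4\alpha d\sqrt\iota$, $12T\sqrt{d\iota}$ and $T^2$.

Passing to the nearest net element changes $S$ by at most $1$, $\bar v$ by at most $1/T$, and $\|Z\|_{\Gamma_t^{-1}}$ by at most $2$. This gives (B.4). Finally, $\widetilde w_t-w_h(f)=\Gamma_t^{-1}(Z(f)-w_h(f))$ and $\Gamma_t\succeq I$, so
$$\|\widetilde w_t-w_h(f)\|_{\Gamma_t}\le2\eta S(f)+3D/\eta+4+\sqrt d\le\beta_{t,h}.\qquad∎$$

### B.2 Some Round Has Small Uncertainty

**Lemma B.3.** *With probability at least $1-3\delta/4$, there is a round $t$ such that $\sum_h\nu_h(B_{t,h})\le1/T$,*
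$$W_{t,h}(s)\ge\min\big\{1,\ \alpha b_t(s;\Lambda_{t,h})+\max_aP_hW_{t,h+1}(s,a)\big\}\quad\text{for all $h$ and }s\notin B_{t,h},\tag{B.6}$$
*and*
$$W_{t,1}(s_1)\le\frac{64H\alpha d\iota}{\sqrt T}+\frac{3D}{\eta^2T}+\frac2T.\tag{B.7}$$

*Proof.* Work on the events of Lemmas B.1 and B.2, and let $v_t=W_{t,1}(s_1)$.

**Optimism.** For $s\notin B_{t,h}$ we have $\rho(s;\Gamma_{t,h})\le b_t(s;\Gamma_{t,h})$. By (B.3), for every $a$,
$$|\langle\phi(s,a),\widetilde w_{t,h}\rangle-P_hW_{t,h+1}(s,a)|\le\beta_{t,h}b_t(s;\Gamma_{t,h}).$$
This proves (B.6) for every $t$. It also gives, for $s\notin B_{t,h}$,
$$W_{t,h}(s)\le\min\{1,\alpha b_t(s;\Lambda_{t,h})\}+2\beta_{t,h}b_t(s;\Gamma_{t,h})+P_hW_{t,h+1}(s,\pi_{t,h}(s)).\tag{B.8}$$

**Bounding $\beta$ by $v_t$.** By (B.6) and Lemma A.3, every policy satisfies
$$\mathbb E_\pi W_{t,h+1}(s_{h+1})\le\mathbb E_\pi W_{t,h}(s_h)+\nu_h(B_{t,h}).$$
Iterating, the left side is at most $v_t+1/T$. So (B.4) yields
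$$\beta_{t,h}\le4\eta Tv_t+12D/\eta.\tag{B.9}$$

**Potentials.** Define the $[0,1]$-valued variables
$$X_t=\frac1H\sum_h\min\{1,\|\phi_{t,h}\|_{\Lambda_{t,h}^{-1}}\},\qquad Y_t=\frac1H\sum_h\|\psi_{t,h}\|_{\Gamma_{t,h}^{-1}}.$$
Lemma A.1(b) and Cauchy–Schwarz give $\sum_tX_t\le\sqrt{d\iota T}$. The choice of weights ensures $\|\psi\|_{\Gamma^{-1}}\le\min\{1,\omega\|\psi\|^2_{\Gamma^{-1}}\}+1/T$. Applying Lemma A.1(b) to the vectors $\sqrt{\omega_{t,h}}\psi_{t,h}$ therefore gives
$$\sum_tY_t\le2d\log(1+T^2)+1\le d\iota.$$
By Lemma A.2(a), except with probability $2e^{-\iota}\le\delta/4$, we have $\sum_t\mathbb E_tX_t\le4\sqrt{d\iota T}$ and $\sum_t\mathbb E_tY_t\le4d\iota$. Averaging the sum of the two normalized sequences, we find a round $t$ with
$$\mathbb E_tX_t\le8\sqrt{d\iota/T},\qquad\mathbb E_tY_t\le8d\iota/T.$$

**Concluding.** For this $t$, unroll (B.8) along $\pi_t$. The sets $B_{t,h}$ contribute at most $1/T$ in total. By (B.2),
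$$v_t\le4H\sqrt{d\iota}\Big(\alpha\,\mathbb E_tX_t+2\max_h\beta_{t,h}\,\mathbb E_tY_t\Big)+\frac1T\le\frac{32H\alpha d\iota}{\sqrt T}+\frac{\max_h\beta_{t,h}}{8\eta T}+\frac1T.$$
By (B.9), the middle term is at most $v_t/2+3D/(2\eta^2T)$. Rearranging gives (B.7). ∎

## C Analysis of the Planner

Fix $\mathcal R$ with $|\mathcal R|\le N$. For $r\in\mathcal R$, let $\bar w_h=\theta_h+\int\widehat V_{h+1}\,d\mu_h$. Then $\langle\phi,\bar w_h\rangle=r_h+P_h\widehat V_{h+1}$ and $\|\bar w_h\|_2\le2H\sqrt d$.

**Lemma C.1.** *With probability at least $1-\delta/4$, there are sets $B'_h$ with $\sum_h\nu_h(B'_h)\le1/T$ such that, for all $r\in\mathcal R$, all $h$ and all $s\notin B_h'$,*
$$\|\widehat w_h-\bar w_h\|_s\le H\Big(\sqrt{\pi/2}\,\mathsf w(s;\Lambda_h)+2\sqrt{(1+d_N)\iota}\,\rho(s;\Lambda_h)\Big).$$

*Proof.* The explorer never uses the states $s'_{t,h}$. Conditionally on everything it does use, they are therefore independent, with laws $P_h(\cdot|s_{t,h},a_{t,h})$. Fix $h$, and condition also on all $s'_{t,h'}$ with $h'>h$. This determines $\widehat V_{h+1}$ for every $r\in\mathcal R$.

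Under this conditioning there is a fixed family $\mathcal N$ of $[0,1]$-valued functions, with $\log|\mathcal N|\le d_N\iota$, that approximates each $\widehat V_{h+1}/H$ uniformly to within $1/T$. If $\log N\le d$, take these functions themselves. Otherwise, note that $\|\widehat w_{h+1}\|_2/H\le2dT$, and use a $1/T$-net of the ball of that radius. It has at most $(1+4dT^2)^d\le e^{d\iota}$ points.

Let $\xi(f)=\Lambda_h^{-1}\sum_t\phi_{t,h}\big(f(s'_{t,h})-P_hf(s_{t,h},a_{t,h})\big)$. Let $B'_h$ be the set of states $s$ at which
$$\max_{f\in\mathcal N}\|\xi(f)\|_s>\sqrt{\pi/2}\,\mathsf w(s;\Lambda_h)+\sqrt{2(1+d_N)\iota}\,\rho(s;\Lambda_h).$$
By Lemma 5.1, each fixed state lies in $B'_h$ with probability at most $e^{-\iota}$. Hence $\sum_h\nu_h(B'_h)\le1/T$ except with probability $2dHTe^{-\iota}\le\delta/4$.

Finally,
$$\widehat w_h-\bar w_h=H\,\xi(\widehat V_{h+1}/H)-\tfrac1d\Lambda_h^{-1}\bar w_h.$$
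Since $\Lambda_h\succeq I/d$, the last term has seminorm at most $2H\rho(s;\Lambda_h)$. By (A.1), passing to $\mathcal N$ costs at most another $2H\rho(s;\Lambda_h)$. Both are absorbed, because (B.1) gives $4\le(2-\sqrt2)\sqrt\iota$. ∎

*Proof of Theorem 1.*

**Suboptimality.** Work on the events of Lemmas B.3 and C.1, and let $t$ be the round from Lemma B.3. Put $C_h=B_{t,h}\cup B'_h$ and $\zeta_h=\sum_{h'=h}^H\nu_{h'}(C_{h'})$. Then $\zeta_1\le2/T<1$, so $s_1\notin C_1$.

Since $\Lambda_h\succeq\Lambda_{t,h}$, Lemma C.1 and (5.1) give, for every $r\in\mathcal R$ and $s\notin C_h$,
$$\|\widehat w_h-\bar w_h\|_s\le H\alpha\,b_t(s;\Lambda_{t,h}).\tag{C.1}$$
Let $U$ be either $V^\star$ or $V^{\widehat\pi}$. Both take values in $[0,H]$, so their Bellman equations give
$$|\widehat V_h(s)-U_h(s)|\le\min\Big\{H,\ \|\widehat w_h-\bar w_h\|_s+\max_aP_h|\widehat V_{h+1}-U_{h+1}|(s,a)\Big\}.\tag{C.2}$$

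We claim that $|\widehat V_h(s)-U_h(s)|\le H(W_{t,h}(s)+\zeta_{h+1})$ for $s\notin C_h$. We argue by backward induction, all functions being zero at step $H+1$. The claim at step $h+1$ and Lemma A.3 imply
$$P_h|\widehat V_{h+1}-U_{h+1}|\le H(P_hW_{t,h+1}+\zeta_{h+1}).$$
Substituting this and (C.1) into (C.2), and using (B.6), proves the claim at step $h$.

Apply the claim at $s_1$ for both choices of $U$. By (B.7) and the choice of $T$,
$$V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\le2H\Big(W_{t,1}(s_1)+\frac2T\Big)\le\frac{128H^2\alpha d\iota}{\sqrt T}+\frac{14HD}{\eta^2T}\le\epsilon.$$

**Episodes and time.** The explorer uses $2HT$ episodes, which is the stated bound. Each round evaluates the functions $W_{t,h}$ at no more than $HT$ stored states, with $\mathcal O(J)$ calls per state, and runs $2H$ episodes. The planner makes $\mathcal O(HT)$ calls. The remaining work is linear algebra in dimension $d$. Any matrix $A$ with $AA^\top=\Lambda^{-1}$, such as a Cholesky factor, can serve as $\Lambda^{-1/2}$. ∎

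## D Lower Bound for Oracle Algorithms

### D.1 The Hard Instances

Fix integers $n,m\ge1$ and a number $L$ with $2\le L\le\sqrt n$. Let $\mathcal V\subset\mathbb R^n$ be a finite set of unit vectors, with pairwise inner products at most $1/2$, that contains an orthonormal basis $v_1,\dots,v_n$. We call the points of $L\mathcal V$ *spikes*.

There is a reference action $\bot$. Every other action $a$ carries a vector $x(a)\in\operatorname{conv}(\mathcal B^n\cup L\mathcal V)$, and every spike is carried by some action. The states are $s_1$ and $(i,\pm)$ for $i\in[m]$. The features lie in $\mathbb R^n\times\mathbb R\times\mathbb R\times\mathbb R^{2m}$, padded with zeros if $d>n+2+2m$:
$$\phi(s_1,a)=\tfrac12(x(a)/L,1,0,0),\qquad\phi(s_1,\bot)=\tfrac12(0,1,1,0),\qquad\phi((i,\pm),\cdot)=(0,0,0,e_{i,\pm}).$$

The unknown parameter is $u=(u_1,\dots,u_m)$, with $u_i\in\mathbb R^n$. Call $u$ *admissible* if
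$$|\langle x,u_i\rangle|\le\frac1{4(H-1)}\qquad\text{for all }i\in[m]\text{ and }x\in\mathcal B^n\cup L\mathcal V.$$
For every $h$, set $\mu_h(s_1)=0$ and $\mu_h(i,\pm)=(\pm Lu_i/m,\ 1/m,\ 0,\ e_{i,\pm})$. The states $(i,\pm)$ are then absorbing, and with $x(\bot):=0$,
$$P_h((i,\pm)\,|\,s_1,a)=\frac{1\pm\langle x(a),u_i\rangle}{2m}.\tag{D.1}$$
For admissible $u$ this is a probability distribution, and $\||\mu_h|(\mathcal S)\|_2^2\le L^2/4+4+2m\le d$. So we have a linear MDP.

For $j\in[n]$ and $z\in\{-1,0,1\}^m$, define a reward $r^{j,z}$ as follows. Take $\theta_1=(v_j,1,1,0)$. For $h\ge2$, let $\theta_h$ have entry $(1\pm z_i)/2$ in coordinate $(i,\pm)$ and zeros elsewhere. These rewards satisfy Definition 3.1. Let $\mathcal R_j=\{r^{j,z}\}_z$, a set of size $3^m$.

**Lemma D.1.** *Let $u$ be admissible, let $\pi$ be $\epsilon$-optimal for $r^{j,z}$, and put*
$$\Delta_0=\frac{(H-1)L}{2m}\sum_iz_i\langle v_j,u_i\rangle.$$
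*If $\Delta_0>2\epsilon$, then $\pi$ plays $\bot$ at $s_1$ with probability less than $1/2$. If $\Delta_0<-2\epsilon$, it does so with probability greater than $1/2$.*

*Proof.* The value of an action carrying $x$, minus the value of $\bot$, is the affine function
$$\Delta(x)=-\frac12\Big(1-\frac{\langle x,v_j\rangle}L\Big)+\frac{H-1}{2m}\sum_iz_i\langle x,u_i\rangle.$$
By admissibility, the last term is at most $1/8$ in absolute value. Thus $\Delta(Lv_j)=\Delta_0\ge-1/8$. Every other $x\in\mathcal B^n\cup L\mathcal V$ has $\langle x,v_j\rangle/L\le1/2$, so $\Delta(x)\le-1/8$. The best action other than $\bot$ therefore has advantage exactly $\Delta_0$ over $\bot$, and both claims follow. ∎

### D.2 Exploring Inside the Ball

A *blind learner* adaptively chooses $x_1,\dots,x_K\in\mathcal B^n$. After each choice it observes a state drawn from (D.1), with $x_t$ in place of $x(a)$. It is then told $j$ and outputs a policy for each reward in $\mathcal R_j$. It may know the features and the basis, but not $u$. It *succeeds* if $u$ is admissible and all its policies are $\epsilon$-optimal.

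**Lemma D.2.** *Let $\epsilon\le L/(1600\sqrt n)$ and $\tau=\frac{400\epsilon\sqrt n}{(H-1)L}$. Draw $j$ uniformly from $[n]$, and $u_1,\dots,u_m$ uniformly from the sphere of radius $\tau$, all independently. If*
$$K\le10^{-12}\,mnL^2H^2/\epsilon^2,$$
*then every blind learner succeeds with probability at most $0.86$.*

*Proof.* We have $\tau\le\frac1{4(H-1)}\le\frac14$, so the observations are well defined even when $u$ is not admissible.

Write $v=v_j$ and $u_i=\sigma_ia_iv+u_i^\perp$, where $\sigma_i\in\{\pm1\}$, $a_i\ge0$ and $u_i^\perp\perp v$. Let $\mathcal I=(j,(a_i,u_i^\perp)_i)$. Given $\mathcal I$, the vector $\sigma$ is uniform. With $\bar a=\tau/\sqrt n$, the moments of a coordinate on the sphere satisfy
$$\mathbb Ea_i\ge\sqrt{2/\pi}\,\bar a,\qquad\mathbb Ea_i^2=\bar a^2,\qquad\mathbb Ea_i^4\le3\bar a^4.$$

**Success determines most signs.** From $\mathcal I$ and the learner's output, choose a sign vector $\widehat\sigma$ under which that output would be a success. If none exists, choose $\widehat\sigma$ arbitrarily. Let
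$$\ell=\frac1m\sum_ia_i\mathbf 1\{\widehat\sigma_i\ne\sigma_i\}.$$
Suppose the learner succeeds, and take $z=(\sigma-\widehat\sigma)/2$. The quantity $\Delta_0$ equals $(H-1)L\ell/2$ under $\sigma$, and its negative under $\widehat\sigma$. The same policy is $\epsilon$-optimal for $r^{j,z}$ in both MDPs. Lemma D.1 therefore forces $(H-1)L\ell/2\le2\epsilon$. That is,
$$\text{success implies }\ell\le\bar a/100.\tag{D.2}$$

**The signs cannot be determined.** We use Assouad's method. Given $\mathcal I$, let $\mathbb P_\sigma$ be the law of the learner's record, and let $\sigma^i$ be $\sigma$ with its $i$th sign flipped. Let $S=\mathbb E[\sum_t\langle v,x_t\rangle^2\mid\mathcal I,\sigma]$. The $x_t$ lie in $\mathcal B^n$ and are independent of $j$, and the basis is orthonormal. Hence $\mathbb ES\le K/n$.

In each episode the index $i$ is observed with probability $1/m$. Flipping $\sigma_i$ changes $\langle x_t,u_i\rangle$ by $2a_i|\langle v,x_t\rangle|$. The chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}$ give
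$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac{4a_i^2S}{m(1-\tau^2)}\le\frac{6a_i^2S}m.$$
By Pinsker's inequality, the total variation distance is at most $a_i\sqrt{3S/m}$. Pairing $\sigma$ with $\sigma^i$, and then using Cauchy–Schwarz,
$$\mathbb E\ell\ge\frac1{2m}\sum_i\mathbb E\Big[a_i\big(1-a_i\sqrt{3S/m}\big)\Big]\ge\frac{\bar a}2\Big(\sqrt{\tfrac2\pi}-3\sqrt{\tfrac{K\tau^2}{mn^2}}\Big)\ge0.39\,\bar a.$$
The last step uses $K\tau^2\le10^{-6}mn^2$, which follows from the bound on $K$ and $H\le2(H-1)$.

Since $\mathbb E\ell^2\le\bar a^2$, we also have $\mathbb E\ell\le\bar a/100+\bar a\sqrt{\mathbb P[\ell>\bar a/100]}$. Therefore $\mathbb P[\ell>\bar a/100]\ge0.38^2>0.14$. Now apply (D.2). ∎

### D.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take
$$n=\lceil d/2\rceil,\qquad m=\min\{\lfloor d/8\rfloor,\lfloor\log_3N\rfloor\},\qquad L^2=\frac n{6\log Q}.$$
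Then $n+2+2m\le d$, $2\le L\le\sqrt n$, $3^m\le N$ and $m=\Omega(d_N)$. The condition on $\epsilon$ in Lemma D.2 holds if $c\le1/4000$.

Draw a uniformly random orthonormal basis $v_1,\dots,v_n$, and independently draw $u$ and $j$ as in Lemma D.2. Let $\mathcal V=\{\pm v_1,\dots,\pm v_n\}$ and $\mathcal X=\operatorname{conv}(\mathcal B^n\cup L\mathcal V)$. The action set is $\{\bot\}\cup\mathbb R^n$, and $x(a)$ is the Euclidean projection of $a$ onto $\mathcal X$. In particular, Eval provides membership and separation oracles for $\mathcal X$.

**The ball instance.** Define a second instance by replacing $\mathcal X$ with $\mathcal B^n$. There, a call to Max at $s_1$ whose first block is $w\in\mathbb R^n$ returns the better of $\bot$ and $w/\|w\|_2$, where $0/0:=0$.

Call $w$ *revealing* if $L\max_k|\langle w,v_k\rangle|>\|w\|_2$. If $w$ is not revealing, then $w/\|w\|_2$ maximizes $\langle w,\cdot\rangle$ over $\mathcal X$. It follows also that $w$ has the same projection onto $\mathcal X$ as onto $\mathcal B^n$. We break ties in the true instance in favor of the ball's answer.

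The two instances then answer a call at $s_1$ identically, unless its vector is revealing. Here the vector of a call is the first block for Max and the action for Eval. At all other states they always answer identically.

**Coupling.** Run the explorer on the ball instance with parameter $u$. The vectors of its calls, and $u_1,\dots,u_m$, are independent of the basis. By Lemma A.1(e), the probability that any of them is revealing is at most
$$2n(Q+m)e^{-n/(2L^2)}\le4/Q\le0.02.$$
If none is revealing, then $u$ is admissible, and the run coincides with the run on the true instance under the same randomness.

**Concluding.** For each fixed basis, the run on the ball instance followed by the planner is a blind learner. If $K$ satisfies the bound in Lemma D.2, this learner fails with probability at least $0.14$. So with probability at least $0.12$, $u$ is admissible and the algorithm fails on $\mathcal R_j$ in the true instance.

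Some fixed basis, admissible $u$ and index $j$ therefore give failure probability above $1/10$, a contradiction. Hence
$$K>10^{-12}\,\frac{mnL^2H^2}{\epsilon^2}=\Omega\Big(\frac{d^2H^2d_N}{\epsilon^2\log Q}\Big).\qquad∎$$

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with $M=\min\{\sqrt Q,e^d\}$. For large $C$ the explorer makes at most $Q$ calls. The lower-order term is absorbed because $\epsilon\le d^{-3}$.

For the lower bound we also use Corollary 1 of Wagenmaker et al. (2022). It states that there is a constant $c'>0$ with the following property for $d,H>1$. If $d^2\le K<c'd^2H^2/\epsilon^2$, then every reward-aware algorithm using $K$ episodes fails with probability at least $1/10$ on some $(d+1)$-dimensional linear MDP. Thus $K^\star=\Omega(d^2H^2/\epsilon^2)$. This suffices when $N<3$ or $\log Q>d/48$. In the remaining case, combine it with Theorem 2. ∎

## E Lower Bound from NP-Hardness

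We use soft-decision decoding of Reed–Solomon codes.

**Lemma E.1 (Guruswami and Sudan, 1999; Koetter and Vardy, 2003).** *Let $1\le\kappa<q$, and let $W_{y,y'}$ be nonnegative integers indexed by $\mathbb F_q^2$. In deterministic time polynomial in $q$ and $\sum W_{y,y'}$, one can list all $p\in\mathbb F_q[Y]$ of degree at most $\kappa$ such that*
$$\sum_yW_{y,p(y)}>\Big(\kappa\sum_{y,y'}W_{y,y'}(W_{y,y'}+1)\Big)^{1/2}.$$

*Proof of Theorem 3.*

**Step 1: The features.** Add dummy variables so that the number of variables $\kappa$ exceeds both the size of $F$ and a large constant depending on $\gamma$. Let $q=4^l$ be the least power of $4$ with $q\ge\kappa^{\lceil1/\gamma\rceil}$. Set
$$n=m=q^2,\qquad d=3n+2,\qquad L=\Big\lfloor\tfrac19\sqrt{q/(\kappa l)}\Big\rfloor.$$
Then $2\le L\le\sqrt n$. Index the coordinates of $\mathbb R^n$ by $\mathbb F_q^2$.

For an assignment $k\in\{0,1\}^\kappa$, let $p_k(Y)=\sum_{i=1}^\kappa k_iY^i$. For $y_0,y_1\in\mathbb F_q$, define
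$$v_{k,y_0,y_1}=\frac1{\sqrt q}\sum_{y\in\mathbb F_q}(-1)^{\operatorname{Tr}(y_1y)}e_{(y,\,p_k(y)+y_0)},$$
where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$.

For fixed $k$, these $n$ vectors form an orthonormal basis: different $y_0$ give disjoint supports, and different $y_1$ give orthogonal characters. For different $k$, the supports share at most $\kappa$ points, so inner products are at most $\kappa/q\le1/2$ in absolute value. If $F$ is satisfiable, the set $\mathcal V=\{\pm v_{k,y_0,y_1}:F(k)=1\}$ therefore meets the requirements of Section D.1.

In place of the ball we use the finite set
$$\mathcal X_0=\big\{2^{-i}x:\ 0\le i\le2l,\ x\in\{-1,0,1\}^n\text{ has at most }4^i\text{ nonzero entries}\big\}\subset\mathcal B^n.$$
The actions are $\bot$, the points of $\mathcal X_0$, and the tuples $(k,y_0,y_1,\pm)$. A point of $\mathcal X_0$ carries itself. A tuple carries $\pm Lv_{k,y_0,y_1}$ if $F(k)=1$, and $0$ otherwise. Let $\phi_F$ be the resulting feature map from Section D.1. It is rational, and Eval takes polynomial time.

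**Step 2: Implementing Max.** It suffices to maximize $\langle w,x(a)\rangle$ over $a\ne\bot$, for a nonzero rational $w\in\mathbb R^n$. Let $w_1^*\ge w_2^*\ge\cdots$ be the sorted absolute values of its entries. The maximum over $\mathcal X_0$ is
$$h_0=\max_{i}\,2^{-i}\sum_{j\le4^i}w_j^*,$$
and a maximizer is found by sorting. For $4^i\le j<4^{i+1}$ we have $w^*_j\le2^{-i}h_0$. Summing squares over these blocks gives $\|w\|_2^2\le3(2l+1)h_0^2\le9l\,h_0^2$.

Consequently, a spike $\pm Lv_{k,y_0,y_1}$ that beats $\mathcal X_0$ must satisfy
$$|\langle w,v_{k,y_0,y_1}\rangle|\ge\frac{\|w\|_2}{3\sqrt l\,L}\ge3\sqrt{\kappa/q}\,\|w\|_2.$$
Set $W_{y,y'}=\lfloor q|w_{y,y'}|/\|w\|_2\rfloor$, which can be computed exactly. Then $\sum W(W+1)\le2\sum W^2\le2q^2$. For such a spike, on the other hand,
$$\sum_yW_{y,\,p_k(y)+y_0}\ge3q\sqrt\kappa-q>q\sqrt{2\kappa}.$$
So Lemma E.1 lists the polynomial $p_k+y_0$. We evaluate every tuple arising from a listed polynomial and compare with the best point of $\mathcal X_0$. This computes Max exactly in polynomial time, proving part 1.

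**Step 3: The reduction.** Suppose an explorer as in part 2 exists. Given $F$, draw $u$ as in Lemma D.2, with $H=2$ and $\epsilon=d^{-3}$. For large $\kappa$ we have $L\tau=400\epsilon\sqrt n\le1/4$. Hence $u$ is always admissible, and the condition on $\epsilon$ in Lemma D.2 holds.

Simulate the explorer using (D.1). This requires only the vectors carried by the actions it plays. Accept if it ever plays a tuple with $F(k)=1$. An unsatisfiable formula is never accepted.

Now let $F$ be satisfiable. Since $\kappa\le q^\gamma=n^{\gamma/2}$,
$$mnL^2=\Omega\big(n^{5/2-\gamma/2}/\log n\big).$$
For large $\kappa$, the budget $d^{5/2-\gamma}/\epsilon^2$ is therefore below the threshold in Lemma D.2.

Consider the learner that follows the algorithm, but stops and outputs arbitrary policies just before the first spike would be played. This learner is blind, so it succeeds with probability at most $0.86$. The algorithm itself succeeds with probability at least $0.9$, and the two agree unless a spike is played. Thus a spike is played, and $F$ is accepted, with probability at least $0.04$.

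Sampling $u$ and the transitions to polynomially many bits changes the law of the simulation by at most $0.01$ in total variation. A constant number of repetitions then places satisfiability in $\mathsf{RP}$. ∎
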